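\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\bfA}{\mathbf{A}}
\newcommand{\bfF}{\mathbf{F}}
\newcommand{\bfH}{\mathbf{H}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfJ}{\mathbf{J}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfL}{\mathbf{L}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfP}{\mathbf{P}}
\newcommand{\bfQ}{\mathbf{Q}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfb}{\mathbf{b}}
\newcommand{\bfc}{\mathbf{c}}
\newcommand{\bfp}{\mathbf{p}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\hF}{\hat{\mathbf{F}}}
\newcommand{\hH}{\hat{\mathbf{H}}}
\newcommand{\hR}{\hat{\mathbf{R}}}
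\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\hO}{\hat{\mathcal{O}}}
\newcommand{\bbR}{\mathbb{R}}
\DeclareMathOperator{\Ker}{Ker}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{A Shorter Proof that EKFs Based on Compatible Errors Keep
Symmetry Directions Unobservable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Extended Kalman Filter (EKF) may report information about directions of
the state space that no sensor can see. Consider a differentiable
discrete-time system whose dynamics commute with a Lie group action and whose
observations are invariant under it. Brossard, Barrau and Bonnabel showed
that if the group directions, written in the filter's error variable, form a
fixed subspace, then this subspace is unobservable for the filter's linearized
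model. We give a shorter proof of their theorem, under the same hypotheses.
The observation is treated as a last propagation step, into a space on which
the group acts trivially. One of the two computations in the original proof
then does all the work. The other disappears, together with the auxiliary
identity it relied on. We also recover their information inequality without
inverting the transition matrix, and show that for their navigation error the
same proof covers the insertion of a landmark from its measured relative
position and the removal of a landmark.
\end{abstract}

\section{Introduction}

In navigation without absolute measurements, and in Simultaneous Localization
And Mapping (SLAM), the sensors cannot detect certain changes of global frame.
The Extended Kalman Filter (EKF) may nevertheless become confident about that
frame \cite{julier}. The cause is known \cite{huang}: every update moves the
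linearization point, so that Jacobians computed at different times disagree
about which directions are unobservable.

Brossard, Barrau and Bonnabel \cite[Theorem 1]{bbb} gave a general remedy for
systems that are invariant under the action $\phi_\alpha$ of a Lie group. They
build the EKF on an error $\eta(\bfx,\hx)$ such that the derivative of
$\alpha\mapsto\eta(\phi_\alpha(\bfx),\bfx)$ at the identity has the same image
$\calC$ for all $\bfx$. They prove that $\calC$ then lies in the kernel of the
observability matrix of the filter.

In this paper we derive that theorem from a single substitution in the
definition of the Jacobian. The point is that \textbf{the observation is one
more equivariant map, whose target has no group directions}. The Jacobian of
any equivariant map sends group directions to group directions. Each block row
of the observability matrix is a product of such Jacobians that ends in the
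output space, and so it sends $\calC$ to zero.

\subsection{Relation to Earlier Proofs}

The closest earlier work is \cite{bbb} itself, whose proof is the simplest we
know of at this level of generality. It consists of a computation for the
dynamics, a different computation for the observation, and a recursion. It is
already short, so the possible gain is limited. We keep the first computation
and the recursion, and show that the second computation is unnecessary. The
ingredients are not new. That equivariant maps relate infinitesimal generators
is classical \cite[Chapter 9]{marsden}, and group actions on the output space
are standard in the theory of symmetry-preserving observers \cite{bmr}. Our
contribution is to combine them so that only one case remains.

The theorem was preceded by results on particular models, obtained from
explicit Jacobians: planar SLAM \cite{bb}, three-dimensional SLAM
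\cite{zhang}, and visual-inertial navigation \cite{wu}. Shen and Leok
\cite{shen} pass instead to the quotient by the group, for a free and proper
action. Later, Song, Zhao and Huang \cite[Theorem 2]{song} and Hao, Tian and
He \cite[Theorem 3]{hao} gave criteria that involve no group, see also
\cite{tian26}. They conclude that the filter has exactly the right
unobservable dimension, but they assume that the \emph{whole} unobservable
subspace is independent of the state, and \cite{song} also assumes invertible
dynamics and constant observability ranks. The theorem of \cite{bbb} makes
none of these assumptions, and neither do we.

\subsection{Organization of the Paper}

Section \ref{sec:theory} states and proves the theorem, compares the proof with
the original one, and deduces the information inequality. Section
\ref{sec:nav} applies the argument to navigation with a changing set of
landmarks. No proof below relies on a result of \cite{bbb}.

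\section{General Theory}\label{sec:theory}

The setting is that of \cite{bbb}. The state $\bfx_n$ lies in a manifold
$\calX$, the observation $\bfy_n$ lies in $\bbR^p$, and
\begin{equation}\label{eq:sys}
\bfx_n=f(\bfx_{n-1},\bfu_n,\bfw_n),\qquad \bfy_n=h(\bfx_n,\bfv_n),
\end{equation}
with input $\bfu_n$ and noises $\bfw_n,\bfv_n$. We write
$f_n=f(\cdot,\bfu_n,\bfzero)$ and $\bar h=h(\cdot,\bfzero)$ for the noise-free
maps. A Lie group $G$, with identity $Id$, acts on $\calX$ through maps
$\phi_\alpha$, $\alpha\in G$. Actions, errors and all other maps are
continuously differentiable.

\begin{definition}
Let $G$ also act on a manifold $\calX'$, through maps $\phi'_\alpha$. A map
$g:\calX\to\calX'$ is \emph{equivariant} if
$g\circ\phi_\alpha=\phi'_\alpha\circ g$ for all $\alpha$. The system
\eqref{eq:sys} is \emph{invariant} if, for all values of the arguments,
\begin{equation}\label{eq:inv}
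f(\phi_\alpha(\bfx),\bfu,\bfw)=\phi_\alpha(f(\bfx,\bfu,\bfw)),\qquad
h(\phi_\alpha(\bfx),\bfv)=h(\bfx,\bfv).
\end{equation}
\end{definition}

\subsection{Linearization with Respect to a Nonlinear Error}

An \emph{error} on $\calX$ is a function $\eta(\bfx,\hx)\in\bbR^q$, defined
for $\bfx$ near $\hx$, such that $\eta(\hx,\hx)=\bfzero$. A manifold-valued
error, such as a relative rotation, is read in coordinates centered at its
value for $\bfx=\hx$. Primes denote the corresponding objects on $\calX'$.

\begin{definition}
A matrix $\bfA$ is a \emph{Jacobian} of $g:\calX\to\calX'$ at $\hx$ if
\begin{equation}\label{eq:jac}
\eta'\big(g(\bfx),g(\hx)\big)
=\bfA\,\eta(\bfx,\hx)+o\big(\|\eta(\bfx,\hx)\|\big)
\qquad\text{as }\bfx\to\hx .
\end{equation}
\end{definition}

The EKF based on $\eta$ uses a Jacobian $\hF_n$ of $f_n$ at the estimate
$\hx_{n-1|n-1}$ and a Jacobian $\hH_n$ of $\bar h$ at the prediction
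$\hx_{n|n-1}=f_n(\hx_{n-1|n-1})$, the error on $\bbR^p$ being
$\bfy-\hat\bfy$. These are the matrices $\hF^e_n$ and $\hH^e_n$ of \cite{bbb}.
Their existence is part of the definition of the filter, and is automatic when
$\eta(\cdot,\hx)$ is a chart. The observability matrix of the filter between
times $n_0$ and $n_0+N$ is
\begin{equation}\label{eq:obs}
\hO=\begin{bmatrix}
\hH_{n_0}\\
\hH_{n_0+1}\hF_{n_0+1}\\
\vdots\\
\hH_{n_0+N}\hF_{n_0+N}\cdots\hF_{n_0+1}
\end{bmatrix}.
\end{equation}

\subsection{Compatibility Assumption and Main Result}

The group directions at $\bfx$, written in the error variable, form the image
of the matrix
\[
\bfM(\bfx)=\frac{\partial}{\partial\alpha}\Big|_{Id}\,
\eta\big(\phi_\alpha(\bfx),\bfx\big).
\]

\begin{assumption}[Compatibility \cite{bbb}]\label{ass}
All the matrices $\bfM(\bfx)$, $\bfx\in\calX$, have the same image $\calC$.
\end{assumption}

The only computation is the following one.

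\begin{proposition}\label{prop:key}
If $g:\calX\to\calX'$ is equivariant and $\bfA$ is a Jacobian of $g$ at $\hx$,
then
\begin{equation}\label{eq:key}
\bfA\,\bfM(\hx)=\bfM'\big(g(\hx)\big).
\end{equation}
\end{proposition}

\begin{proof}
Put $\bfx=\phi_\alpha(\hx)$ in \eqref{eq:jac}. In a chart of $G$ centered at
$Id$ we have $\eta(\bfx,\hx)=O(\|\alpha\|)$, so equivariance gives
\[
\eta'\big(\phi'_\alpha(g(\hx)),g(\hx)\big)
=\bfA\,\eta\big(\phi_\alpha(\hx),\hx\big)+o(\|\alpha\|).
\]
Differentiating at $Id$ yields \eqref{eq:key}.
\end{proof}

\begin{theorem}[{\cite[Theorem 1]{bbb}}]\label{thm}
Suppose that the system \eqref{eq:sys} is invariant and that Assumption
\ref{ass} holds. Then $\calC\subset\Ker\hO$ for all $n_0$ and $N$, whatever
the inputs and the estimates.
\end{theorem}

\begin{proof}
Let $G$ act trivially on $\bbR^p$, so that $\bfM'=\bfzero$ there. By
\eqref{eq:inv}, both $f_n$ and $\bar h$ are equivariant. Taking images in
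\eqref{eq:key}, each block row of \eqref{eq:obs} acts as
\[
\calC\xrightarrow{\ \hF_{n_0+1}\ }\calC\longrightarrow\cdots
\xrightarrow{\ \hF_{n_0+k}\ }\calC\xrightarrow{\ \hH_{n_0+k}\ }\{\bfzero\}.
\qedhere
\]
\end{proof}

As in \cite{bbb}, only the image of $\bfM(\bfx)$ has to be constant, and not
the matrix itself. The conclusion concerns the linearized model and does not
bound the true estimation error. The inclusion can be strict, for instance
when $h$ is constant.

\subsection{Comparison with the Original Proof}

The computation made for the dynamics in \cite{bbb} is the case $g=f_n$ of
Proposition \ref{prop:key}. For the observation, \cite{bbb} takes three further
steps.
\begin{enumerate}
\item The difference $\bar h(\phi_\alpha(\hx))-\bar h(\hx)$ is expanded in the
error variable.
\item It is expanded again in the original state coordinates, using
$\partial h/\partial\bfx$ and $\partial\phi_\alpha/\partial\alpha$.
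\item The second expansion is shown to vanish by a differential identity taken
from the proof of \cite[Proposition 1]{bbb}.
\end{enumerate}
These steps are replaced here by the choice of the trivial action on $\bbR^p$.
The linearization in the original coordinates is never formed.

In fact \cite[Proposition 1]{bbb}, which says that group directions are
unobservable along a noise-free trajectory of an invariant system, is now a
consequence too. If we linearize along $\bfx_n=f_n(\bfx_{n-1})$, then
\eqref{eq:key} reads $\bfF_n\bfM(\bfx_{n-1})=\bfM(\bfx_n)$ and
$\bfH_n\bfM(\bfx_n)=\bfzero$. These identities can be chained for any error,
including a difference of local coordinates. Assumption \ref{ass} thus serves
only to carry the chain across the jump from $\hx_{n|n-1}$ to $\hx_{n|n}$.

\subsection{Consequences for the Information Matrix}

Let $\bfQ_n\succeq0$ and $\bfN_n\succeq0$ be the covariances of the linearized
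process and measurement noises. The filter computes
\begin{align*}
\bfP_{n|n-1}&=\hF_n\bfP_{n-1|n-1}\hF_n^T+\bfQ_n,\\
\bfK_n&=\bfP_{n|n-1}\hH_n^T\big(\hH_n\bfP_{n|n-1}\hH_n^T+\bfN_n\big)^{-1},\\
\bfP_{n|n}&=(\bfI-\bfK_n\hH_n)\bfP_{n|n-1},
\end{align*}
where we assume that the gain $\bfK_n$ is defined. Inequality \eqref{eq:info}
below is \cite[Proposition 2]{bbb}. The proof given there inverts $\hF_n$ and
the measurement noise covariance. Both inversions can be avoided by
propagating a lower bound on the covariance.

\begin{proposition}
Under the hypotheses of Theorem \ref{thm}, let $\bfc\in\calC$,
$\bfc_+=\hF_n\bfc$ and $t\ge0$. Then $\bfc_+\in\calC$, and
$\bfP_{n-1|n-1}\succeq t\,\bfc\bfc^T$ implies
$\bfP_{n|n}\succeq t\,\bfc_+\bfc_+^T$. If both covariance matrices are
positive definite, then
\begin{equation}\label{eq:info}
\bfc_+^T\,\bfP_{n|n}^{-1}\,\bfc_+\le\bfc^T\,\bfP_{n-1|n-1}^{-1}\,\bfc .
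\end{equation}
\end{proposition}

\begin{proof}
Let $\bfL=\bfI-\bfK_n\hH_n$. The chain in the proof of Theorem \ref{thm} gives
$\bfc_+\in\calC$ and $\bfL\bfc_+=\bfc_+$. The standard Joseph form of the
update \cite{barshalom}, which is checked by expanding and using the
definition of $\bfK_n$, gives
\[
\bfP_{n|n}=\bfL\bfP_{n|n-1}\bfL^T+\bfK_n\bfN_n\bfK_n^T
\succeq(\bfL\hF_n)\,\bfP_{n-1|n-1}\,(\bfL\hF_n)^T .
\]
The implication follows since $\bfL\hF_n\bfc=\bfc_+$. For $\bfP\succ0$,
multiplying on both sides by $\bfP^{-1/2}$ shows that
$\bfP\succeq t\,\bfc\bfc^T$ if and only if $t\,\bfc^T\bfP^{-1}\bfc\le1$. We
obtain \eqref{eq:info} by taking $t=1/(\bfc^T\bfP_{n-1|n-1}^{-1}\bfc)$, the
case $\bfc=\bfzero$ being trivial.
\end{proof}

\section{Application to Navigation with a Changing Map}\label{sec:nav}

Theorem \ref{thm} concerns a fixed state space, whereas a SLAM filter adds and
discards landmarks. For visual-inertial systems, such steps are analyzed one
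by one through the information matrix in \cite{tian25}. Since Proposition
\ref{prop:key} allows two different spaces, it applies to them directly.

We take the state, the action and the error from \cite{bbb}. For $l\ge1$, a
state in $\calX_l$ is
\[
\bfx=(\bfR,\bfp_1,\dots,\bfp_l,\bfv_1,\dots,\bfv_m,\bfb).
\]
Here $\bfR\in SO(3)$ and $\bfp_1\in\bbR^3$ form the pose of the vehicle, the
other $\bfp_i$ are landmarks, the $\bfv_j\in\bbR^3$ now denote velocities, and
the vector $\bfb$ collects biases. Let $G$ be a Lie subgroup of $SE(3)$, for
example the whole group for odometry, or the subgroup preserving the gravity
vector for inertial navigation. For $\alpha=(\bfR_\alpha,\bfp_\alpha)$, set
\begin{align}
\phi_\alpha(\bfx)&=\big(\bfR_\alpha\bfR,\ \bfR_\alpha\bfp_i+\bfp_\alpha,\
\bfR_\alpha\bfv_j,\ \bfb\big),\label{eq:act}\\
\eta(\bfx,\hx)&=\big(\log(\bfR\hR^T),\ \hat\bfp_i-\hR\bfR^T\bfp_i,\
\hat\bfv_j-\hR\bfR^T\bfv_j,\ \bfb-\hat\bfb\big),\label{eq:err}
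\end{align}
with one entry for each $i$ and each $j$. As noted in
\cite[Proposition 3]{bbb}, substituting \eqref{eq:act} in \eqref{eq:err} gives
\[
\eta(\phi_\alpha(\bfx),\bfx)=\big(\log\bfR_\alpha,\
-\bfR_\alpha^T\bfp_\alpha,\dots,-\bfR_\alpha^T\bfp_\alpha,\
\bfzero,\dots,\bfzero\big).
\]
This does not depend on $\bfx$, so Assumption \ref{ass} holds on each
$\calX_l$, with a subspace that we call $\calC_l$.

\begin{proposition}
Use the action \eqref{eq:act} and the error \eqref{eq:err}. Consider $k$
successive maps, starting from $\calX_l$, each of which is
\begin{enumerate}
\item an equivariant propagation,
\item the insertion of a landmark $\bfp_1+\bfR\bfz$, where $\bfz\in\bbR^3$ is
its measured position in the frame of the vehicle, or
\item the removal of a landmark.
\end{enumerate}
Let $\bfA_1,\dots,\bfA_k$ be their Jacobians, and let $\bfH$ be the Jacobian of
an invariant observation on the last space, all taken at arbitrary points.
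Then $\bfH\bfA_k\cdots\bfA_1\,\calC_l=\{\bfzero\}$.
\end{proposition}

\begin{proof}
Removal is equivariant because \eqref{eq:act} acts entry by entry. Insertion
is equivariant because
\[
(\bfR_\alpha\bfp_1+\bfp_\alpha)+\bfR_\alpha\bfR\bfz
=\bfR_\alpha(\bfp_1+\bfR\bfz)+\bfp_\alpha .
\]
By \eqref{eq:key}, the Jacobian of a step from $\calX_r$ to $\calX_s$ maps
$\calC_r$ onto $\calC_s$, and $\bfH$ maps the last of these subspaces to
$\{\bfzero\}$.
\end{proof}

\section{Conclusion}

For an invariant system and a compatible error, the theorem of Brossard,
Barrau and Bonnabel follows from the single identity
$\bfA\bfM(\hx)=\bfM'(g(\hx))$, which holds for every equivariant map $g$ with
Jacobian $\bfA$. The dynamics and the observation are two such maps and need
no separate treatment. In the navigation model of Section \ref{sec:nav}, the
same is true of landmark insertion and removal.

\end{document}
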